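# CONDITIONAL INDEPENDENCE AND THE REGULARITY OF PERFECT PROBABILITY MODELS

Claude

*Autonomous unpublished manuscript*

This article shows that finitely many independence and dependence statements can force a density to be irregular. All densities are defined on cubes. They may have zeros, and a variable may have any finite dimension unless a restriction is stated. We prove that (1) some Horn clause holds for every continuous density but fails for a density with values between 1/2 and 3/2, (2) another holds for every Hölder continuous density but fails for a strictly positive continuous one, (3) for each integer $d\ge2$, some implication holds for all $\alpha$-Hölder densities of scalar variables exactly when $\alpha>1/d$ and (4) perfect models, in the sense of Geiger and Pearl, always exist among continuous densities of scalar variables, but not always among densities of a fixed Hölder exponent and a fixed dimension. A scalar model that satisfies exactly the statements common to several analytic models of $n$ scalar variables may be limited to the exponent $2^{-\Omega(n)}$, whereas $4^{-n}$ is always attainable.

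*AMS subject classifications.* Primary 60A05; secondary 62H22, 26A16.

*Key words and phrases.* Conditional independence, perfect models, Hölder continuity, space-filling curves, compact groups.

**1. Introduction.** Nonparametric models often combine two kinds of assumptions: that certain variables are conditionally independent, and that the joint density is continuous or smooth. Assumptions of the second kind matter for inference. Without them conditional independence cannot be tested nontrivially, and with suitable ones it can [Shah and Peters (2020), Neykov, Balakrishnan and Wasserman (2021)]. It is natural to ask whether they also restrict the patterns of independence that can occur.

For variables with finitely many values, Geiger and Pearl (1993) proved that every list of independence statements has a *perfect* model, one that satisfies the consequences of the list and nothing else. Their proof adapts the direct product of Fagin (1982) and enlarges the domain of each variable. They noted that the conclusion fails for binary and for Gaussian models. Later work has studied the special laws of these parametric classes [Studený (2005), Sullivant (2009), Šimeček (2026)]. For Bayesian networks with equicontinuous, uniformly bounded conditional densities, Boeken, Forré and Mooij (2024) showed that faithful models are typical whenever one exists. We know of no published result showing that continuity or Hölder continuity alone adds an axiom.

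One might expect that neither does. When zeros are allowed, every finite model has an infinitely differentiable copy, and when dimensions are unrestricted, direct products preserve smoothness. Nevertheless, each of the two assumptions adds an axiom. The reason is that independence statements can force a compact group to be present inside a single variable, with its characters appearing as regression functions.

Section 2 fixes the classes of models. Section 3 extends the theorem of Geiger and Pearl to continuous densities of scalar variables. Sections 4 and 5 translate arrangements of subgroups into independence statements and construct models for them, and Section 6 recovers a group from an arbitrary model of these statements. Section 7 derives the two new axioms. Section 8 gives exact Hölder thresholds and shows that the loss of regularity in Section 3 is unavoidable. Section 9 collects the results.

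**2. Preliminaries.** Let $U$ be a finite set of attributes. For disjoint $X,Y,Z\subseteq U$, the *statement* $I(X,Y|Z)$ asserts that $X$ and $Y$ are conditionally independent given $Z$. Juxtaposition denotes union. If the distribution has a density $p$ with respect to a product of probability measures, and $p_S$ is its marginal on $S$, then the statement holds if and only if

$$p_{XYZ}\,p_Z=p_{XZ}\,p_{YZ}\quad\text{almost everywhere.}\tag{1}$$

DEFINITION. A *model of dimension $m$* gives each attribute the domain $[0,1]^m$ and has a bounded Lebesgue density. It is *scalar* if $m=1$. We write $\mathcal D$ for the class of models of all dimensions and $\mathcal C$ for those with a continuous density. For $0<\alpha\le1$, the class $\mathcal H(\alpha,m)$ consists of the models of dimension $m$ with an $\alpha$-Hölder density. The union of these classes is $\mathcal H$.

Attributes of unequal dimensions can be padded with independent uniform coordinates. A finite model can be turned into a $C^\infty$ scalar model with the same statements, by replacing the values of each attribute with draws from smooth densities having disjoint supports.

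DEFINITION. A set of statements $\Sigma$ *entails* $\tau$ relative to a class $\mathcal F$ if $\tau$ holds for each member of $\mathcal F$ that satisfies $\Sigma$. A member of $\mathcal F$ is *perfect* for $\Sigma$ if it satisfies the entailed statements and no others. The class *has perfect models* if there is one for every $U$ and $\Sigma$.

LEMMA 1. *Let $p$ be a density on a product of probability spaces. If a measure-preserving map is substituted into each argument of $p$, the result is a density satisfying the same statements as $p$.*

PROOF. The marginals of the new density arise from those of $p$ by the same substitution. The sets on which (1) fails therefore have equal measure. □

A *regression of $W$ on $C$* is a function $E[v(W)|C]$ with $v$ bounded and measurable. Our lower bounds use regularity only through the following fact.

LEMMA 2. *Let $C$ and $W$ be disjoint nonempty sets of attributes in a continuous model, and let $O=\{t:p_C(t)>0\}$. Every regression of $W$ on $C$ has a version that is continuous on $O$. If the model is $\alpha$-Hölder, this version is locally $\alpha$-Hölder on $O$.*

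PROOF. Take $t\mapsto\int v(s)p_{CW}(t,s)\,ds\,/\,p_C(t)$. The domains are compact, so the numerator and denominator inherit the regularity of $p$. □

Note that $O$ is open in the cube and has probability 1, and that each of its nonempty open subsets has positive probability.

**3. Perfect continuous models.** For each $r$, Peano's curve is a measure-preserving map $[0,1]\to[0,1]^r$ that is $1/r$-Hölder [Milne (1980)]. If $(H_1,H_2)$ is the curve for $r=2$, then

$$t\mapsto\bigl(H_1(t),\,H_1(H_2(t)),\,H_1(H_2(H_2(t))),\dots\bigr)\tag{2}$$

is a continuous measure-preserving map into $[0,1]^{\mathbb N}$. The connection between such curves and independence goes back to Steinhaus (1936); see also Holbrook (1981). Here they undo the enlargement of domains caused by the direct product.

PROPOSITION 3. (a) *Given models of dimensions $m_1,\dots,m_d$, there is a model of dimension $\sum m_j$ that satisfies exactly their common statements. It is continuous, $\alpha$-Hölder or strictly positive if they all are.*

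(b) *For each model of dimension $rm$ there is a model of dimension $m$ with the same statements. The passage preserves continuity and strict positivity, and takes $\mathcal H(\alpha,rm)$ into $\mathcal H(\alpha/r,m)$.*

PROOF. For (a), use the product of Geiger and Pearl: give each attribute $d$ components, and let $p=\prod_jp^j$, where the $j$th density $p^j$ is evaluated at the $j$th components. If (1) holds for each $p^j$, it holds for $p$. Conversely, integrate (1) for $p$ over all components except the $j$th. This gives (1) for $p^j$, with both sides multiplied by the positive constant $\prod_{i\ne j}\int(p^i_Z)^2$.

For (b), apply Lemma 1 with $m$ copies of Peano's curve in each argument. □

COROLLARY 4. *The classes $\mathcal D$, $\mathcal C$ and $\mathcal H$ have perfect models, and so do their scalar subclasses.*

PROOF. For each statement not entailed by $\Sigma$, choose a model of $\Sigma$ that violates it. Apply Proposition 3 to these finitely many models. If every statement is entailed, use the uniform density. □

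**4. Arrangements and independence.** We now associate a finite set of statements with a family of subgroups.

DEFINITION. A *normed group* is a countable abelian group $\Gamma$ with a symmetric, subadditive function $\|\cdot\|:\Gamma\to\{0,1,2,\dots\}$ that vanishes exactly at 0 and satisfies

$$\sum_{\gamma\ne0}\varepsilon^{\|\gamma\|}\to0\quad\text{as }\varepsilon\downarrow0.\tag{3}$$

DEFINITION. An *arrangement* $\mathbf A$ is a finite family $(\Gamma_i)_{i\in J}$ of distinct subgroups of a normed group. A set $S\subseteq J$ is *direct* if the sum of the $\Gamma_i$, $i\in S$, is direct. A *relation* is a pair $\rho=(l,S)$, with $S$ nonempty and direct and $l\notin S$, for which there is a constant $\kappa$ such that every $\gamma\in\Gamma_l$ can be written as

$$\gamma=\sum_{i\in S}\gamma_i,\qquad\gamma_i\in\Gamma_i,\qquad\sum_{i\in S}\|\gamma_i\|\le\kappa\|\gamma\|.$$

Fix one $\kappa$ for all relations and an integer $\lambda\ge1$ with $2^\lambda\ge\kappa$. The attributes are a *hub* $c$ and, separately for each $i\in J$, the following.

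* The nodes of a rooted tree. The root $w=w_i$ has two children, $x$ and $y$. A path descends from $x$ to depth $\lambda$. Its last node has one child $z_\rho$ for each relation of the form $\rho=(i,S)$.
* An attribute $h$, and an attribute $k_a$ for each node $a$ that has a child.

The set $\Sigma(\mathbf A)$ consists of the following statements. For each tree, and each node $a$ with a child $b$,

$$I(c,b|a),\quad I(c,a|h),\quad I(c,b|h),\quad I(c,a|k_a),\quad I(h,k_a|a),\quad I(h,k_a|b).\tag{4}$$

For each tree,

$$I(x,y|c),\qquad I(c,xy|w).\tag{5}$$

Writing $w_S=\{w_i:i\in S\}$,

$$I(w_i,w_{J\setminus i}|c)\quad(i\in J),\qquad I(w_i,w_{S\setminus i}|\emptyset)\quad(S\text{ direct},\ i\in S).\tag{6}$$

For each relation $\rho=(l,S)$,

$$I(c,z_\rho|w_S).\tag{7}$$

From here on, $L^2$ spaces are complex and $\sigma$-fields are taken modulo null sets. Let $T_{ab}:L^2(b)\to L^2(a)$ be conditional expectation. Then $T_{ab}^*=T_{ba}$, and $I(a,b|z)$ implies $T_{ab}=T_{az}T_{zb}$. Let $V_b$ be the closure of the range of $T_{cb}$. The regressions of $b$ on $c$ are dense in $V_b$.

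LEMMA 5. *Let arbitrary random variables satisfy $\Sigma(\mathbf A)$. There are $\sigma$-fields $F_i\subseteq\sigma(c)$, $i\in J$, such that:*

(a) *$V_a=L^2(F_i)$ for each node $a$ of the $i$th tree;*

(b) *if $S$ is direct, the $\sigma$-fields $F_i\vee\sigma(w_i)$, $i\in S$, are mutually independent;*

(c) *if $(l,S)$ is a relation, then $F_l\subseteq\bigvee_{i\in S}F_i$.*

PROOF. (a) Let $b$ be a child of $a$, and put $k=k_a$. The first statement in (4) gives $V_b\subseteq V_a$. The other five give

$$T_{ca}T_{ac}=T_{ch}T_{ha}T_{ak}T_{kc}=T_{ch}T_{hk}T_{kc}=T_{ch}T_{hb}T_{bk}T_{kc}=T_{cb}T_{bk}T_{kc}.$$

For any bounded operator $T$, the ranges of $TT^*$ and $T$ have the same closure. Hence $V_a\subseteq V_b$, and all nodes of the tree have the same space $V$.

For bounded $f$ and $g$, (5) gives

$$(T_{cx}f)(T_{cy}g)=E[f(x)g(y)|c]=T_{cw}E[f(x)g(y)|w]\in V.$$

Multiplication by the bounded function $T_{cx}f$ thus maps a dense subset of $V$ into $V$, and so preserves $V$. Since $1\in V$, the space $V$ contains the algebra generated by the regressions of $x$ on $c$. This algebra of bounded functions contains the constants and is closed under conjugation. It is therefore dense in $L^2(F_i)$, where $F_i$ is the $\sigma$-field it generates. Conversely, $V=V_x\subseteq L^2(F_i)$.

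(b) For regressions $\phi_i=E[f_i(w_i)|c]$, $i\in S$, (6) gives

$$E\prod\phi_i=E\prod f_i(w_i)=\prod E\phi_i.$$

By (a) and approximation in $L^2$, the $\phi_i$ may be replaced, one at a time, with arbitrary bounded $F_i$-measurable functions $\xi_i$. So the $F_i$ are independent. Consequently,

$$E\prod\xi_if_i(w_i)=E\prod\xi_i\phi_i=\prod E[\xi_i\phi_i]=\prod E[\xi_if_i(w_i)].$$

(c) By (a) and (7), $L^2(F_l)\subseteq V_{w_S}$. By (6), the products $\prod_{i\in S}\phi_i$ span a dense subspace of $V_{w_S}$. □

**5. Models for arrangements.** Although Lemma 5 yields exact functional dependencies among the $F_i$, the set $\Sigma(\mathbf A)$ has a nontrivial model that is close to uniform.

Let $G$ be the compact dual of $\Gamma$, with Haar probability measure, and regard each $\gamma\in\Gamma$ as a character of $G$. For small $\varepsilon>0$ and $r\ge1$, put

$$q^i_r(t)=\sum_{\gamma\in\Gamma_i}\varepsilon^{r\|\gamma\|}\gamma(t).$$

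These functions are real and continuous, have integral 1 and satisfy $q^i_r*q^i_s=q^i_{r+s}$. By (3), they tend uniformly to 1 as $\varepsilon\downarrow0$.

LEMMA 6. *For small $\varepsilon$, the set $\Sigma(\mathbf A)$ is satisfied by a continuous density $p$ on $G^U$ with $1/2\le p\le3/2$. Each attribute is uniformly distributed, and $(c,w_i)$ has density $q^i_4(w_i-c)$. If $\Gamma=\mathbb Z^r$ with the $\ell^1$ norm, then $p$ is real analytic.*

PROOF. We prescribe densities on certain sets of attributes, called *scopes*, and then extend them to $U$.

*Step 1: triples within a tree.* Fix a tree and omit its index. Give a node $a$ at depth $j$ the height $D(a)=2^{j+1}+2$. Thus $D(w)=4$, $D(x)=D(y)=6$ and $D(b)=2D(a)-2$ when $b$ is a child of $a$. Define a symmetric function $\delta$ on the pairs occurring in (4) by

$$\delta(c,a)=D(a),\qquad\delta(h,a)=\delta(a,k_a)=D(a)-1,\qquad\delta(h,k_a)=2D(a)-2,$$

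$$\delta(c,h)=\delta(c,k_a)=\delta(b,k_a)=1,\qquad\delta(a,b)=D(b)-D(a),$$

where $b$ denotes a child of $a$. All values are at least 1, and each statement $I(u,v|z)$ in (4) satisfies $\delta(u,v)=\delta(u,z)+\delta(z,v)$. For each of these statements except $I(c,x|w)$ and $I(c,y|w)$, give the scope $\{u,v,z\}$ the density

$$q_{\delta(u,z)}(u-z)\,q_{\delta(z,v)}(v-z).$$

The statement then holds, and each pair $u',v'$ in the scope has density $q_{\delta(u',v')}(u'-v')$.

*Step 2: the scope $\{c,w,x,y\}$.* Use the density

$$q_4(w-c)\sum_{\gamma,\gamma'\in\Gamma_i}\varepsilon^{6\|\gamma\|+6\|\gamma'\|-4\|\gamma+\gamma'\|}\,\gamma(x-w)\,\gamma'(y-w).$$

The exponent is at least $2\|\gamma\|+2\|\gamma'\|$. The factorization gives $I(c,xy|w)$, which implies the two statements omitted in Step 1. Integration over $w$ leaves $q_6(x-c)q_6(y-c)$, so $I(x,y|c)$ holds. Integration over $y$ leaves $q_4(w-c)q_2(x-w)$, and symmetrically for $x$. Thus all pairs on which $\delta$ is defined have the densities prescribed by $\delta$.

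*Step 3: scopes joining the trees.* Give $\{c\}\cup w_J$ the density $\prod_{i\in J}q^i_4(w_i-c)$. The first part of (6) is immediate. If $S$ is direct, only the constant Fourier term survives in the marginal on $w_S$, which proves the second part.

For a relation $\rho=(l,S)$, give $\{c,z_\rho\}\cup w_S$ the density

$$\prod_{i\in S}q^i_4(w_i-c)\cdot\sum_{\gamma\in\Gamma_l}\varepsilon^{D(z_\rho)\|\gamma\|-4\sum_i\|\gamma_i\|}\,\gamma(z_\rho)\prod_{i\in S}\overline{\gamma_i(w_i)}.$$

Since $D(z_\rho)\ge4\kappa+2$, the exponent is at least $2\|\gamma\|$. The factorization gives (7). The marginal on $\{c\}\cup w_S$ is the first product, and the marginal on $\{c,z_\rho\}$ is $q^l_{D(z_\rho)}(z_\rho-c)$.

*Step 4: extension.* All the prescribed functions are real and continuous, and they tend uniformly to 1. They are therefore densities for small $\varepsilon$. They also agree on intersections of scopes. Indeed, two scopes from Step 3 meet inside $\{c\}\cup w_J$. Any other two scopes meet in at most one attribute, which is uniform, or in a pair whose density is prescribed by $\delta$.

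We use the standard additive extension of consistent marginals [compare Hoeffding (1948) and Vorob'ev (1962)]. For each set $T$ contained in a scope, let $p_T$ be its prescribed marginal, and put

$$f_T=\sum_{R\subseteq T}(-1)^{|T\setminus R|}p_R,\qquad p=\sum_Tf_T.$$

The integral of $f_T$ over any one of its variables is zero. The marginal of $p$ on a scope $S$ is therefore $\sum_{T\subseteq S}f_T=p_S$. Also $f_\emptyset=1$, and every other $f_T$ tends uniformly to 0. Hence $1/2\le p\le3/2$ for small $\varepsilon$. When $\Gamma=\mathbb Z^r$, all the Fourier coefficients decay exponentially, so $p$ is analytic. □

**6. Lines, frames and characters.** For variables with finitely many values, certain patterns of independence and functional dependence force a group structure [Matúš (1999), Dougherty, Freiling and Zeger (2006)]. This underlies the undecidability theorems of Kühne and Yashfe (2022) and Li (2023). The frame defined below is Li's Fano–non-Fano condition, and Lemma 8 is a counterpart of his group labeling for arbitrary $\sigma$-fields.

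DEFINITION. An *orthonormal group* is a multiplicative group of random variables of modulus 1, taken modulo constant factors, in which every nonconstant element has mean zero.

Distinct elements of such a group are orthogonal. If orthonormal groups are measurable with respect to mutually independent $\sigma$-fields, their product is an orthonormal group isomorphic to their direct sum.

DEFINITION. A *line* is a triple $L=(F_1,F_2,F_3)$ of pairwise independent $\sigma$-fields, each contained in the join of the other two. A *character* of $L$ is a triple $(\chi_1,\chi_2,\chi_3)$ such that $\chi_i$ is $F_i$-measurable, $|\chi_i|=1$ and $\chi_1\chi_2\chi_3$ is constant. Modulo constant factors in each component, the characters form an abelian group $M(L)$.

LEMMA 7. *Projection on any component maps $M(L)$ isomorphically onto an orthonormal group.*

PROOF. If $\chi_1$ is constant, then $\chi_2$ and $\bar\chi_3$ are proportional and independent, hence constant. Thus each projection is injective. For a nontrivial character, the numbers $a_i=|E\chi_i|$ are all less than 1. Independence gives $a_1=a_2a_3$ and $a_2=a_1a_3$, so $a_1=0$. The other components are treated alike. □

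DEFINITION. A *frame* consists of seven $\sigma$-fields

$$F_1,\ F_2,\ F_3,\ F_4,\qquad F_{12}=F_{34},\quad F_{13}=F_{24},\quad F_{14}=F_{23}.$$

The six triples $(F_i,F_j,F_{ij})$ must be lines. Every other triple, except possibly $(F_{12},F_{13},F_{14})$, must be mutually independent.

LEMMA 8. *In a frame, the three lines through $F_i$ project onto the same orthonormal group $Q_i$, and $Q_i$ is a basis of $L^2(F_i)$. In particular, all six lines have isomorphic character groups.*

PROOF. By symmetry, take $i=1$. Write $H_j=L^2(F_j)$ and $H_{1j}=L^2(F_{1j})$. For $j=2,3,4$, consider the operators

$$A_g:H_1\to H_{1j},\quad A_gf=E[gf|F_{1j}]\quad(g\in H_j),$$

$$B_r:H_1\to H_j,\quad B_rf=E[rf|F_j]\quad(r\in H_{1j}).$$

They are bounded, by independence. Their adjoints multiply by $\bar g$ or $\bar r$ and condition on $F_1$. Moreover, $A_g$ is Hilbert–Schmidt. Indeed, if $(f_a)$ and $(\psi_b)$ are orthonormal bases of $H_1$ and $H_{1j}$, the products $f_a\bar\psi_b$ are orthonormal, so $\sum|E[gf_a\bar\psi_b]|^2\le\|g\|_2^2$.

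Put

$$\mathcal A_j=\{A_{g'}^*A_g:g,g'\in H_j\},\qquad\mathcal B_j=\{B_{r'}^*B_r:r,r'\in H_{1j}\}.$$

The operators in $\mathcal A_j$ have no common null vector except 0. For if $A_gf=0$ for all $g$, then $E[fgr]=0$ for all $g\in H_j$ and $r\in H_{1j}$. The products $gr$ span a dense subspace of $L^2(F_j\vee F_{1j})$, which contains $\bar f$. So $f=0$.

*Step 1: an identity.* Suppose that the $\sigma$-fields $X,Y,Z$ are mutually independent and that $(X,Y,W)$ and $(W,Z,T)$ are lines. For $f\in L^2(X)$, $g\in L^2(Y)$ and $e\in L^2(Z)$,

$$E\bigl[e\,E[fg|W]\,\big|\,T\bigr]=E[fge|T].\tag{8}$$

This holds because $T\subseteq W\vee Z$ and $E[fge|W\vee Z]=e\,E[fg|W]$.

*Step 2: commutation.* Form the external direct sum $H_1\oplus H_{12}\oplus H_{13}\oplus H_4$. Let $g\in H_2$ act on it by multiplication followed by conditioning, exchanging $H_1$ with $H_{12}$ and $H_{13}$ with $H_4$. Let $e\in H_3$ act likewise, exchanging $H_1$ with $H_{13}$ and $H_{12}$ with $H_4$. Each exchange follows a line of the frame. By (8), both compositions send an element $f$ of any summand to the same conditional expectation of $fge$. The two actions therefore commute, and so $\mathcal A_2$ commutes with $\mathcal A_3$.

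By (8) again, the composite action from $H_1$ to $H_4$ is $B_r$, where $r=E[ge|F_{23}]$. The composite action from $H_4$ to $H_1$ is $B_{\bar r}^*$. Hence $\mathcal A_2\mathcal A_3\subseteq\mathcal B_4$. By symmetry, any two different families $\mathcal A_j$ commute, and $\mathcal A_2\mathcal A_4\subseteq\mathcal B_3$.

Next let $H_{13}$ and $H_{14}$ act on $H_1\oplus H_2\oplus H_3\oplus H_4$, through the exchanges $(13)(24)$ and $(14)(23)$, respectively. These actions also commute by (8), so $\mathcal B_3$ commutes with $\mathcal B_4$.

Now take $a,a'\in\mathcal A_2$, $b\in\mathcal A_3$ and $b'\in\mathcal A_4$. Since $ab$ commutes with $a'b'$, we obtain $bb'(aa'-a'a)=0$. As $b$ and $b'$ are arbitrary, the absence of common null vectors gives $aa'=a'a$. By symmetry, $\mathcal A_2\cup\mathcal A_3\cup\mathcal A_4$ is a commuting family of compact operators, closed under adjoints. Thus $H_1$ has an orthonormal basis of common eigenvectors.

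*Step 3: eigenvectors give characters.* Let $\chi$ belong to this basis, fix $j$ and choose $g\in H_j$ so that $\psi=A_g\chi$ has norm 1. If $f\in H_1$ is orthogonal to $\chi$ and $g'\in H_j$, then

$$\langle\psi,fg'\rangle=\langle A_{g'}^*A_g\chi,f\rangle=0.$$

Since $\psi\in L^2(F_1\vee F_j)=H_1\otimes H_j$, it follows that $\psi=\chi\eta$ for a unit vector $\eta\in H_j$.

By independence $\|\psi\bar\eta\|_2=1$, and also $\langle\chi,\psi\bar\eta\rangle=1$. Hence $\chi=\psi\bar\eta=\chi|\eta|^2$. As $\chi$ and $\eta$ are independent, $|\eta|=1$. Symmetrically, $|\chi|=1$. So $(\chi,\eta,\bar\psi)$ is a character of $(F_1,F_j,F_{1j})$.

The projection of each of the three character groups is thus an orthonormal set containing the basis, and must equal it. The last assertion follows from Lemma 7. □

LEMMA 9. *If a frame also satisfies $F_{23}\subseteq F_{12}\vee F_{13}$, every element of $Q_1$ has order at most 2.*

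PROOF. Let $\chi\in Q_1$, and let $\eta\in Q_2$ be its partner on the line $(F_1,F_2,F_{12})$. For $\eta'\in Q_2$ we have $E[\chi\eta'|F_{12}]=\chi\eta\,E[\bar\eta\eta']$. The products of partners therefore span $L^2(F_{12})$. The same holds for $F_{13}$ and $F_{23}$.

Write $Q_1$ additively and identify $Q_2$ and $Q_3$ with it through partners. The orthonormal group $Q_1Q_2Q_3$ becomes $Q_1^3$. The closed span of any subgroup is the $L^2$ space of the $\sigma$-field it generates, so sums and intersections of subgroups correspond to joins and intersections of $\sigma$-fields. The fields $F_{12},F_{13},F_{23}$ correspond to

$$\{(n,n,0)\},\qquad\{(n,0,n)\},\qquad\{(0,n,\beta n)\},$$

where $\beta$ is an automorphism of $Q_1$.

The field $F_4$ lies in each of $F_{12}\vee F_3$, $F_{13}\vee F_2$ and $F_{23}\vee F_1$. It is therefore contained in the field generated by $\{(n,n,n):\beta n=n\}$. Since $F_1\subseteq F_4\vee F_{23}$, comparison of first coordinates shows that $\beta$ is the identity. The hypothesis now lets us write each $(0,n,n)$ as $(a,a,0)+(b,0,b)$. Then $a=b=n$ and $2n=0$. □

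We return to $\Sigma(\mathbf A)$. Lemma 5 only makes an element of $L^2(F_i)$ a limit of regressions, and such a limit need not be regular. The next lemma shows that for characters no limit is needed.

LEMMA 10. *In Lemma 5, suppose that $(F_i,F_j,F_l)$ is a line and that $\rho=(l,\{i,j\})$ is a relation. Then the first component of every character of this line is a regression of $w_i$ on $c$.*

PROOF. Write the character as $(\chi,\eta,\bar\psi)$ with $\psi=\chi\eta$. Since $V_{z_\rho}=L^2(F_l)$, there is a bounded $u$ such that $f=E[u(z_\rho)|c]\in L^2(F_l)$ satisfies $E[f\bar\psi]=1$. Choose a bounded version $K(w_i,w_j)$ of $E[u(z_\rho)|w_i,w_j]$. By (7), $f=E[K|c]$.

Define the bounded function $v(s)=E[K(s,w_j)\bar\eta]$. For bounded $F_i$-measurable $\xi$, Lemma 5(b) gives the first equality in

$$E[\xi v(w_i)]=E[\xi K\bar\eta]=E[\xi f\bar\eta]=E[\xi\chi\cdot f\bar\psi]=E[\xi\chi].$$

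The last equality uses the independence of $F_i$ and $F_l$. Since $E[v(w_i)|c]$ is $F_i$-measurable, it equals $\chi$. □

LEMMA 11. *Consider a continuous model whose hub $c$ ranges over a cube of dimension $m$, and let $O=\{p_c>0\}$. Let $Q$ be an orthonormal group of functions of $c$ that are continuous on $O$.*

(a) *Only finitely many elements of $Q$ have finite order.*

(b) *If the elements of $Q$ are locally $\alpha$-Hölder on $O$, the torsion-free rank of $Q$ is at most $m/\alpha$.*

PROOF. (a) Fix a nonempty connected open set $B\subseteq O$. An element $\chi$ of finite order has a constant power, so it takes finitely many values on $O$ and is constant on $B$. Thus $|E[\chi1_B]|=P(B)>0$. By Bessel's inequality there are at most $1/P(B)$ such elements.

(b) Suppose that $\chi_1,\dots,\chi_r$ generate a free abelian group of rank $r$. Every nontrivial monomial in them has mean zero, so $(\chi_1,\dots,\chi_r)$ is uniformly distributed on the $r$-torus. The image of $O$ therefore has Hausdorff dimension at least $r$. A locally $\alpha$-Hölder image of $O$ has Hausdorff dimension at most $m/\alpha$. □

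Lemmas 2, 5, 10 and 11 apply unchanged when disjoint nonempty sets of attributes take the place of single attributes.

**7. Axioms of continuity and of Hölder continuity.** Frames arise from subgroups as follows. Let $A$ be a normed group, and let $\pi_1,\pi_2,\pi_3:A\to\Gamma$ be injective homomorphisms whose images have a direct sum. Put $\pi_4=-(\pi_1+\pi_2+\pi_3)$. We denote by $\Phi(\pi_1,\pi_2,\pi_3)$ the seven subgroups $\pi_iA$ and $(\pi_i+\pi_j)A$, $i\ne j$.

In all our examples, each of these maps changes norms by a factor bounded above and away from zero. Each of $\pi_iA$, $\pi_jA$ and $(\pi_i+\pi_j)A$ is then related to the other two in the sense of Section 4. Each triple that a frame requires to be independent is direct, because its coefficient vectors form a basis of $\mathbb Z^3$. Hence, if $\mathbf A$ contains these seven subgroups, Lemma 5 turns them into a frame. We write $L(\pi_i,\pi_j)$ for its lines. By Lemma 10, all components of their characters are regressions.

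THEOREM 12. *There are a finite set of statements $\Sigma$ and a statement $\tau$ such that $\Sigma$ entails $\tau$ relative to $\mathcal H$, while some continuous scalar model with $1/2\le p\le3/2$ satisfies $\Sigma$ and violates $\tau$.*

PROOF. Let $A=\bigoplus_{j\ge1}\mathbb Ze_j$, with $\|n\|=\sum_jj|n_j|$. Condition (3) holds because

$$\sum_{n\in A}\varepsilon^{\|n\|}=\prod_{j\ge1}\frac{1+\varepsilon^j}{1-\varepsilon^j}.$$

Define endomorphisms of $A$ by $\theta_0e_j=e_{2j}$ and $\theta_1e_j=e_{2j+1}$. They multiply norms by factors between 2 and 3, and their images meet only in 0. Let $\Gamma=A^4$, with the sum norm and coordinate inclusions $\iota_1,\dots,\iota_4$. Let $\mathbf A$ consist of the subgroups in

$$\Phi(\iota_1\theta,\iota_2\theta,\iota_3)\quad\text{and}\quad\Phi(\iota_1\theta,\iota_3,\iota_4),\qquad\theta\in\{\mathrm{id},\theta_0,\theta_1\}.$$

Take $\Sigma=\Sigma(\mathbf A)$ and $\tau=I(c,w|\emptyset)$, where $w$ is the root belonging to $\iota_1A$.

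The density of Lemma 6 satisfies $\Sigma$ and violates $\tau$. Here $G$ is a countable product of circles. Lemma 1 and the map (2), read modulo 1, convert this density into the required continuous scalar model.

Now consider any random variables that satisfy $\Sigma$ and violate $\tau$. Let $Q_\theta$ be the group of first components of the characters of $L(\iota_1\theta,\iota_2\theta)$, and put $Q=Q_{\mathrm{id}}$. Two applications of Lemma 8 give

$$Q_\theta\cong M(L(\iota_1\theta,\iota_3))\cong M(L(\iota_3,\iota_4)).$$

So the three groups $Q_\theta$ are isomorphic.

By Lemma 5(c), each $\sigma$-field of $L(\iota_1\theta,\iota_2\theta)$ is contained in the corresponding $\sigma$-field of $L(\iota_1,\iota_2)$. Hence $Q_{\theta_0}$ and $Q_{\theta_1}$ are subgroups of $Q$. By Lemma 5(b), they are measurable with respect to independent $\sigma$-fields. Thus $Q$ contains a copy of $Q\oplus Q$ and, by iteration, a copy of $Q^r$ for every $r$.

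Since $\tau$ fails, $V_w$ contains a nonconstant function. By Lemma 8, $Q$ spans $V_w$, so $Q$ is nontrivial. Consequently, $Q$ has infinitely many elements of finite order or has infinite rank. In a Hölder model both alternatives are excluded by Lemmas 2, 10 and 11. □

THEOREM 13. *There are a finite set of statements $\Sigma$ and a statement $\tau$ such that $\Sigma$ entails $\tau$ relative to $\mathcal C$, while some scalar model with $1/2\le p\le3/2$ satisfies $\Sigma$ and violates $\tau$.*

PROOF. Repeat the preceding construction with $\mathbb Z/2\mathbb Z$ in place of $\mathbb Z$, taking $|0|=0$ and $|1|=1$. Now $G$ is a countable product of two-point groups. Binary expansion is a measure-preserving map from $[0,1]$ to $G$, so Lemmas 6 and 1 supply the scalar model.

In any model of $\Sigma$ that violates $\tau$, the group $Q$ is infinite, as before. In addition, we now have

$$\iota_2+\iota_3=(\iota_1+\iota_2)+(\iota_1+\iota_3).$$

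The images of the two summands meet only in 0, so this identity gives a relation. By Lemma 5(c), the frame of $\Phi(\iota_1,\iota_2,\iota_3)$ satisfies the hypothesis of Lemma 9. Every element of $Q$ therefore has finite order. By Lemmas 2, 10 and 11(a), the model is not continuous. □

Both entailments survive the substitution of disjoint sets for attributes, so they are Horn axioms of their classes. In particular, the statements of the counterexample in Theorem 13 cannot be reproduced exactly by any continuous model, however its dimension and its zeros are chosen.

**8. Hölder exponents and perfect models.** We next use groups of finite rank to obtain exact thresholds. Let $\Gamma=\mathbb Z^{4d}$, with the $\ell^1$ norm and basis $e_1,\dots,e_{4d}$. Identify each vector with a homomorphism $\mathbb Z\to\Gamma$. Let $\mathbf A_d$ consist of $\Gamma$ itself and the subgroups in

$$\Phi(e_1,e_2,e_j)\ \ (3\le j\le4d),\qquad\Phi(e_1,e_3,e_4),\qquad\Phi(2e_1,2e_2,e_3),\qquad\Phi(2e_1,e_3,e_4).$$

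Let $w$ and $w'$ be the roots belonging to $\mathbb Ze_1$ and $2\mathbb Ze_1$. Add one attribute $s$, and put

$$\Sigma_d=\Sigma(\mathbf A_d)\cup\{I(s,w|c),\ I(s,w'|c),\ I(s,w'|\emptyset)\},\qquad\tau_d=I(s,w|\emptyset).$$

We write $\mathbb T=\mathbb R/\mathbb Z$ and read functions on $\mathbb T$ as functions on $[0,1]$.

LEMMA 14. (a) *Some strictly positive analytic density, with each attribute uniform on $\mathbb T^{4d}$, satisfies $\Sigma_d$ and violates $\tau_d$.*

(b) *Suppose that disjoint sets of attributes in an $\alpha$-Hölder model satisfy $\Sigma_d$ and violate $\tau_d$. Then there is an orthonormal group of rank at least $4d$ whose elements are locally $\alpha$-Hölder on $\{p_c>0\}$ and measurable with respect to the $\sigma$-field belonging to $\Gamma$.*

PROOF. (a) Multiply the density of Lemma 6 by $1+\frac12\operatorname{Re}e_1(s-c)$. Given $c$, the attribute $s$ is independent of all the others. The pair $(s,w')$ has density 1, because $e_1\notin2\mathbb Ze_1$. The pair $(s,w)$ has density $1+\frac12\varepsilon^4\operatorname{Re}e_1(s-w)$.

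(b) Let $f(s)$ be bounded with mean zero. By $I(s,w'|c)$ and $I(s,w'|\emptyset)$, the function $T_{cs}f$ is orthogonal to $V_{w'}$. If $V_{w'}=V_w$, then $I(s,w|c)$ would give $\tau_d$. Together with Lemma 5(c), this shows that $V_{w'}$ is a proper subspace of $V_w$.

Let $Q$ and $Q'$ be the groups of first components for $L(e_1,e_2)$ and $L(2e_1,2e_2)$. As in Theorem 12, $Q'\subseteq Q$ and both groups are isomorphic to $M(L(e_3,e_4))$. Since $Q$ spans $V_w$ and $Q'$ spans $V_{w'}$, the inclusion is proper. So $Q$ is infinite. By Lemmas 2, 10 and 11(a), it has an element of infinite order.

By Lemma 8, the $\sigma$-field of each $\mathbb Ze_j$ carries a group isomorphic to $Q$. Its elements are locally $\alpha$-Hölder by Lemmas 2 and 10. These $4d$ fields are mutually independent and are contained in the field of $\Gamma$. The product of their groups is the required group. □

THEOREM 15. *For every $d\ge2$ there are a finite set of statements $\Sigma$ and a statement $\tau$ such that $\Sigma$ entails $\tau$ relative to $\mathcal H(\alpha,m)$ whenever $\alpha>m/d$. If $m$ divides $d$, and in particular for scalar models, this condition is also necessary.*

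PROOF. Replace every attribute of $\Sigma_d$ and $\tau_d$ with a block of four attributes. In a counterexample from $\mathcal H(\alpha,m)$, the hub has dimension $4m$. Lemmas 14(b) and 11(b) give $4d\le4m/\alpha$.

Conversely, since $\mathbb T^{4d}=(\mathbb T^d)^4$, Lemma 14(a) gives a counterexample in $\mathcal H(1,d)$. If $m$ divides $d$, Proposition 3(b) turns it into one in $\mathcal H(m/d,m)$. □

Proposition 3 combines $d$ Lipschitz scalar models into one scalar model of exponent $1/d$. We now show that no construction does better, even if the factors are analytic and strictly positive, the result may have zeros and there are only $O(\log d)$ attributes. To save attributes we use additive secret sharing.

THEOREM 16. *For every $d\ge2$ there are $d$ strictly positive analytic scalar models, on a set of $O(\log d)$ attributes, with the following property. If a model in $\mathcal H(\alpha,m)$ satisfies exactly their common statements, then $\alpha\le m/d$.*

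PROOF. Let $p$ be the density of Lemma 14(a) for $\Sigma_1$. Its attributes, say $\{c\}\cup V$, range over $\mathbb T^4$. Put $\ell=\lceil\log_2d\rceil$ and $N=\{1,\dots,\ell\}\times\{0,1\}$. A *transversal* is a subset of $N$ containing exactly one of $(r,0)$ and $(r,1)$ for each $r$. Choose $d$ distinct transversals.

Keep $c$, and replace each $v\in V$ with attributes $v_j$, $j\in N$. Write $v_S=\{v_j:j\in S\}$. For each chosen transversal $B$, define

$$p^B=p\Bigl(c,\Bigl(\sum_{j\in B}v_j\Bigr)_{v\in V}\Bigr).$$

Splitting each $\mathbb T^4$-valued attribute into four scalar ones gives $d$ strictly positive analytic scalar models on $4(1+2\ell|V|)$ attributes. Let $\Sigma$ be the set of their common statements.

For a statement $\sigma$ over $\{c\}\cup V$ and a nonempty $S\subseteq N$, obtain $\sigma[S]$ by replacing each $v\in V$ with $v_S$. If $B\subseteq S$, Lemma 1 shows that $\sigma[S]$ holds for $p^B$ exactly when $\sigma$ holds for $p$. If $B\not\subseteq S$, the marginal of $p^B$ on $c$ and all the $v_S$ is constant, so $\sigma[S]$ holds. Consequently,

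$$\Sigma_1[S]\subseteq\Sigma\ \text{ for each nonempty }S,\qquad\tau_1[B]\notin\Sigma\ \text{ for each chosen }B.\tag{9}$$

Let $x$ and $y$ be the children of the root belonging to $\Gamma$. By (5) and (9), $\Sigma$ contains $I(x_N,y_N|c)$. It also contains $I(x_S,y_{S'}|\emptyset)$ whenever $S\cap S'$ contains no transversal. Indeed, under $p^B$ the density of $(x_N,y_N)$ is $p_{xy}(\sum_Bx_j,\sum_By_j)$, and integration over any one $x_j$ or $y_j$ with $j\in B$ makes it constant.

Now take a model in $\mathcal H(\alpha,m)$ that satisfies exactly $\Sigma$. Apply Lemma 5 to $\Sigma_1[S]$, and let $F^S$ be the $\sigma$-field belonging to $\Gamma$. Then

$$L^2(F^S)=V_{x_S}=V_{y_S},$$

so $F^S$ increases with $S$. If $S\cap S'$ contains no transversal, the two statements just found show that $E[\phi\phi']=E\phi\,E\phi'$ for all regressions $\phi$ of $x_S$ and $\phi'$ of $y_{S'}$. Hence $F^S$ and $F^{S'}$ are independent.

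In any family of at least two transversals, some two differ at an index $r$. The sets $S=N\setminus\{(r,0)\}$ and $S'=N\setminus\{(r,1)\}$ divide the family into two nonempty parts: those contained in $S$ and those contained in $S'$. No transversal lies in $S\cap S'$. Induction on the size of the family therefore shows that the fields $F^B$ are mutually independent.

By (9) and Lemma 14(b), each of the $d$ chosen fields $F^B$ carries a locally $\alpha$-Hölder orthonormal group of rank at least 4. Their product has rank at least $4d$. The hub has dimension $4m$, so Lemma 11(b) gives $4d\le4m/\alpha$. □

COROLLARY 17. *Let $\mathcal F$ contain the strictly positive analytic scalar models and be contained in some $\mathcal H(\alpha,m)$. Then $\mathcal F$ does not have perfect models. This applies to the Lipschitz, $C^k$ $(1\le k\le\infty)$ and analytic scalar models, with or without strict positivity.*

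PROOF. Take the set $\Sigma$ from Theorem 16, with $d>m/\alpha$. Each statement outside $\Sigma$ fails in one of the $d$ analytic models, so it is not entailed relative to $\mathcal F$. A perfect model would therefore satisfy exactly $\Sigma$, which is impossible. □

COROLLARY 18. *Let $\alpha_n$ be the supremum of the $\alpha\le1$ with the following property: for every nonempty family of analytic scalar models on $n$ attributes, some model in $\mathcal H(\alpha,1)$ satisfies exactly their common statements. There is a constant $b>0$ such that, for all large $n$,*

$$4^{-n}\le\alpha_n\le2^{-bn}.$$

PROOF. There are at most $4^n$ statements, so a subfamily of at most $4^n$ models has the same common statements. Proposition 3 gives the lower bound. For the upper bound, use Theorem 16 with $d=2^\ell$, where $\ell$ is the largest integer satisfying $4(1+2\ell|V|)\le n$. Let the remaining attributes be independent and uniform. Marginalization preserves the Hölder exponent, so $\alpha_n\le2^{-\ell}$. □

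**9. Summary.** Table 1 lists the classes in increasing order. Zeros are permitted in all of them, and every counterexample constructed above is strictly positive.

TABLE 1
*Regularity and conditional independence for densities on cubes*

| Class | Perfect models | Has an entailment that fails in the next class |
|---|---|---|
| $\mathcal H(\alpha,m)$: fixed exponent and dimension | No (Corollary 17) | Yes (Theorem 15) |
| $\mathcal H$: Hölder continuous | Yes (Corollary 4) | Yes (Theorem 12) |
| $\mathcal C$: continuous | Yes (Corollary 4) | Yes (Theorem 13) |
| $\mathcal D$: bounded | Yes (Corollary 4) | — |

The existence theorem of Geiger and Pearl thus extends to continuous densities with a fixed scalar domain, but to no fixed Hölder exponent. Their direct product, followed by Peano's curve, attains the best possible exponent in the worst case for each number of Lipschitz scalar factors.

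Two questions remain. We have not tried to minimize the number of attributes in Theorems 12 and 13, and we do not know how few suffice. Nor do we know whether, when dimensions are unrestricted, infinitely differentiable densities obey an axiom that some Hölder continuous density violates.

## REFERENCES

BOEKEN, P., FORRÉ, P. and MOOIJ, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004 (revised 2026).

DOUGHERTY, R., FREILING, C. and ZEGER, K. (2006). Unachievability of network coding capacity. *IEEE Trans. Inform. Theory* **52** 2365–2372.

FAGIN, R. (1982). Horn clauses and database dependencies. *J. Assoc. Comput. Mach.* **29** 952–985.

GEIGER, D. and PEARL, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* **21** 2001–2021.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

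HOLBROOK, J. A. R. (1981). Stochastic independence and space-filling curves. *Amer. Math. Monthly* **88** 426–432.

KÜHNE, L. and YASHFE, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

LI, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* **69** 3493–3510.

MATÚŠ, F. (1999). Matroid representations by partitions. *Discrete Math.* **203** 169–194.

MILNE, S. C. (1980). Peano curves and smoothness of functions. *Adv. Math.* **35** 129–157.

NEYKOV, M., BALAKRISHNAN, S. and WASSERMAN, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* **49** 2151–2177.

SHAH, R. D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

ŠIMEČEK, P. (2026). Conditional-independence structures of four binary variables. arXiv:2612.43101.

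STEINHAUS, H. (1936). La courbe de Peano et les fonctions indépendantes. *C. R. Acad. Sci. Paris* **202** 1961–1963.

STUDENÝ, M. (2005). *Probabilistic Conditional Independence Structures.* Springer, London.

SULLIVANT, S. (2009). Gaussian conditional independence relations have no finite complete characterization. *J. Pure Appl. Algebra* **213** 1502–1506.

VOROB'EV, N. N. (1962). Consistent families of measures and their extensions. *Theory Probab. Appl.* **7** 147–163.
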